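\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\X{\mathcal{X}}
\def\eps{\epsilon}

\begin{document}

\centerline{\Large\bf From Shift Coupling to Ordinary Convergence Rates}
\smallskip
\centerline{\Large\bf of MCMC Algorithms}

\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\bigskip
\begin{quote}
\noindent{\bf Abstract:}
Shift coupling bounds the distance to stationarity of the average of the first $n$ laws of a Markov chain. We ask what this implies about the laws themselves. For any reversible chain and any initial distribution, we prove that if the average is within $\eps\ge 1/n$ of stationarity, then the law at time $n$, averaged with the next one, is within $O(\eps\sqrt{\log(1/\eps)\log\log(1/\eps)})$. A shift-coupling bound $B/n$ yields an ordinary bound $O((B/n)\sqrt{\log(n/B)})$. Both orders are sharp, including the iterated logarithm. We also prove a version for systematic-scan algorithms.
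\end{quote}

\section{Introduction}

Anyone who runs a Markov chain Monte Carlo (MCMC) algorithm must decide when to stop it. Rigorous answers often come from coupling, and a coupling is easier to build if the two copies may meet at different times. The price is that the resulting bound concerns only a time average of laws. In this paper, we determine how high that price is for reversible algorithms.

\subsection{Background about Shift Coupling}

Let $\{X_k\}$ be a Markov chain on a measurable space $\X$, with kernel $P$, stationary probability distribution $\pi$, and arbitrary initial distribution $\nu$. Write $\mu_k=\nu P^k$ and $\|\mu-\mu'\|=\sup_S|\mu(S)-\mu'(S)|$. We compare three distances:
$$
a_n=\Big\|\frac1n\sum_{k=1}^n\mu_k-\pi\Big\|,\qquad
d_n=\|\mu_n-\pi\|,\qquad
\bar d_n=\Big\|\frac{\mu_n+\mu_{n+1}}2-\pi\Big\|.
$$
The last two are non-increasing in $n$, and $\bar d_n\le d_n$.

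The kernel is {\it reversible} if $\pi(dx)P(x,dy)$ is symmetric, as for every Metropolis-Hastings algorithm. We call it {\it positive} if it is reversible and its spectrum on $L^2(\pi)$ lies in $[0,1]$. Lazy reversible chains and random-scan Gibbs samplers are positive.

A {\it shift coupling} consists of a stationary copy $\{X'_k\}$ of the chain and random times $T,T'$ such that $X_{T+k}=X'_{T'+k}$ for all $k\ge0$. It gives the following bound \cite{AT,RR}.

\paragraph{Proposition 1:} If there is a shift coupling with $\E[\max(T,T')]\le B$, then $a_m\le B/m$ for all $m\ge1$.

\subsection{The Converse Question}

Jiang, Liu, Lou, Rosenthal, Shangguan, Wang and Wu \cite{J} studied a Metropolis-Hastings algorithm for an attractive-repulsive model on which ordinary coupling was impractical. Using shift coupling, they reported $a_n\le 39{,}900{,}000/n$. To interpret this, their Theorem~4 records that
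\begin{equation}\label{forward}
a_n\ \le\ \frac1n\sum_{k=1}^n d_k .
\end{equation}
They point out that this inequality goes the wrong way for bounding the distances $d_k$. We therefore ask: {\it can \eqref{forward} be reversed, for the same run length and the same initial distribution, and at what cost?}

There are two obstacles. The first is parity. The chain which alternates between two states is reversible and, from a fixed start, has $a_n\le1/n$ but $d_n=1/2$. This is why we use $\bar d_n$.

The second is circulation. Consider the walk on $\mathbb Z/M\mathbb Z$, started at $0$, which stays put or moves by $+1$ with equal probabilities. Waiting until it hits a uniformly chosen state gives a shift coupling with $B=M$. At times $n\sim M^{3/2}$ we thus have $a_n\to0$, while $\bar d_n\to1$. We shall see that reversibility removes this obstacle.

\subsection{Background about Comparisons of Distances}

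For reversible chains, Aldous \cite{A} showed that several notions of mixing time agree up to constants when maximised over the initial state. Time averages, stopping rules and hitting times are treated further in \cite{LW,O,PS}.

The closest result to ours is an $L^2$ argument of \cite{A}, given in discrete time in \cite{PS}, which does apply to a single initial distribution. Given a stopping time $T$ with $X_T\sim\pi$, it bounds $\bar d_n$ in terms of $\P(T>m)$ and $\sqrt{m/(n-m)}$. It therefore needs $n$ much larger than $m$, and it turns $\E[T]\le B$ into only a fractional power of $B/n$. Hermon and Peres \cite{HP} compare $\bar d_n$ with the continuous-time chain from any initial distribution. This undoes an average over about $\sqrt n$ steps, whereas our average covers the whole run.

We shall use two results from operator theory, due to Liskevich and Perelmuter \cite{LP} and to Crouzeix and Palencia \cite{CP} respectively.

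\paragraph{Proposition 2:} If $Q$ is a reversible kernel and $1<p\le2$, then $e^{-z(I-Q)}$ is a contraction of complex $L^p(\pi)$ whenever $|\arg z|\le\arccos(2/p-1)$.

\paragraph{Proposition 3:} If $Q$ is a bounded operator on a complex Hilbert space and $F$ is a polynomial, then $\|F(Q)\|\le(1+\sqrt2)\sup_{\|w\|=1}|F(\langle Qw,w\rangle)|$.

\subsection{Organisation of the Paper}

Section~2 states the converse inequalities for reversible chains, and Section~3 shows that they are sharp. Section~4 treats systematic scans. The proofs are collected in Section~5. Throughout, $C$ and $c$ are positive absolute constants, which may change from line to line and which we have not tried to compute.

\section{Reversible Chains: Converse Inequalities}

Our first result assumes a bound on $a_n$ at one time only. It needs no spectral gap, irreducibility, or warm start.

\medskip\noindent{\bf Theorem 1.} Let $P$ be reversible, with any initial distribution. Suppose that $a_n\le\eps$, where $1/n\le\eps\le1/10$. Then
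\begin{align*}
{\bf (a)}&\qquad \frac1n\sum_{k=1}^n\bar d_k\ \le\ C\,\eps\log(1/\eps),\\
{\bf (b)}&\qquad \bar d_n\ \le\ C\,\eps\sqrt{\log(1/\eps)\,\log\log(1/\eps)}.
\end{align*}
If $P$ is positive, both bounds hold with $d$ in place of $\bar d$.

\medskip
Part~(a) reverses \eqref{forward} up to a logarithm. Part~(b) says that a state taken from the end of the run is nearly as good a sample as one taken at a uniformly random time.

Proposition~1 bounds $a_m$ for every $m$, and this extra information removes the iterated logarithm.

\medskip\noindent{\bf Theorem 2.} Let $P$ be reversible, with any initial distribution. Suppose that $B\ge1$, $n\ge10B$, and $a_m\le B/m$ for all $m\le n$. Then
$$
\bar d_n\ \le\ C\,\frac Bn\sqrt{\log(n/B)}.
$$
If $P$ is positive, the same bound holds for $d_n$.

\medskip\noindent{\bf Remark.} The one-particle algorithm of \cite{J} is reversible, so Theorem~2 converts any shift-coupling bound for it into a bound on $\bar d_n$. When a geometric drift condition is available, renewal methods can give exponential bounds, which are better for large $n$ (see e.g.\ \cite{Je}). Theorem~2 applies however the bound on $a_m$ was obtained.

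\section{Gaussian Autoregressions: Sharpness}

All three logarithmic factors are needed, even for a very simple family. A {\it Gaussian autoregression} is a chain on $\mathbb R^q$ of the form
$$
X_{k+1}=\rho X_k+\sqrt{1-\rho^2}\,Z_{k+1},
$$
where $0<\rho<1$ and the $Z_k$ are independent standard normal vectors. It is reversible for $\pi=N(0,I_q)$. It is also positive, being the square of the chain with parameter $\sqrt\rho$.

\medskip\noindent{\bf Theorem 3.} Let $\eps>0$ be smaller than a suitable absolute constant, let $n\ge1/\eps$, and put $L=\log(1/\eps)$. Each of the following holds for some Gaussian autoregression and some initial distribution:

\smallskip
{\bf (a)} $a_m\le\eps n/m$ for all $m$, and $\frac1n\sum_{k=1}^n\bar d_k\ge c\,\eps L$;

{\bf (b)} $a_n\le\eps$, and $\bar d_n\ge c\,\eps\sqrt{L\log L}$;

{\bf (c)} $a_m\le\eps n/m$ for all $m$, and $\bar d_n\ge c\,\eps\sqrt L$.

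\smallskip\noindent
In (a) and (c), there is a shift coupling with $T'=0$ and $\E[T]\le\eps n$.

\medskip
The idea is that $|X_k|^2$ acts as a clock with relative precision $q^{-1/2}$. This clock detects small time shifts which the time average hides. In (b) we superpose many such shifts, spaced $n$ steps apart, so that their contributions to $a_n$ telescope.

\section{Systematic Scans: Beyond Reversibility}

The other algorithm in \cite{J} updates the particles in a fixed order, using uniform proposals on a square. Such scans are generally not reversible. However, each single update is positive, since the kernel
$$
\min(\pi(x),\pi(y))=\int_0^\infty{\bf 1}_{s<\pi(x)}{\bf 1}_{s<\pi(y)}\,ds
$$
is positive semidefinite. Gibbs updates are positive too. A product of positive kernels can circulate only to a limited extent.

\medskip\noindent{\bf Theorem 4.} Let $P=P_1\cdots P_N$, where each $P_i$ is positive with respect to $\pi$, and take any initial distribution. Suppose that $a_n\le\eps$, where $1/n\le\eps\le1/10$, and put $L=\log(1/\eps)$. Then
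$$
d_n\ \le\ C\,\eps\,NL^2\log(NL).
$$
If $a_m\le\eps n/m$ for all $m\le n$, then $d_n\le C\,\eps\,NL^2$.

\medskip\noindent{\bf Remark.} Unlike Theorems~1 and~2, these bounds are not claimed to be sharp.

\section{Theorem Proofs}

We write $L=\log(1/\eps)$ throughout, with $\eps=B/n$ in Theorem~2. Since all distances are at most $1$, we may assume that $L$ exceeds a large absolute constant. As $n\ge e^L$, we may also assume that $n$ exceeds any fixed multiple of $L$. Sums such as $\sum_{i<l}$ start at $0$. The norms $\|\cdot\|_p$ are those of $L^p(\pi)$, and
$$
\|h\|_*=\max\big(\|h\|_1,\ \eps\|h\|_2\big).
$$

\subsection{Proof of Theorem 1}

We first pass to a positive chain $\{Y_j\}_{j\ge0}$. If $P$ is positive, let $Y_j=X_{j+1}$. Otherwise, let $\{Y_j\}$ have kernel $P^2$ and initial law $(\mu_1+\mu_2)/2$. Let $\sigma_j$ be the law of $Y_j$, and let $e_j=\|\sigma_j-\pi\|$. Since $P^m$ contracts total variation, $a_{2m}\le a_m$. So in both cases
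\begin{equation}\label{reduce}
\Big\|\frac1m\sum_{j<m}\sigma_j-\pi\Big\|\le a_m,\qquad
\bar d_k\le e_{\lfloor(k-1)/2\rfloor}.
\end{equation}
In the first case, the second inequality also holds for $d_k$.

Let $Q$ be the operator by which one step of $\{Y_j\}$ acts on $\pi$-densities, and let $A=I-Q$. Then $Q$ contracts every $L^p(\pi)$, and it is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$.

Lemma~1 below replaces $\sigma_0$ by a bounded density $1+\phi$. It provides a bounded function $\phi$ and functions $h_0\ge\dots\ge h_{n-1}\ge0$ such that, with $g_m=\frac1n\sum_{l<m}Q^l\phi$,
\begin{gather}
\sum_{i<n}\|h_i\|_*\le4\eps n,\label{hsum}\\
\|g_m\|_*\le8\eps\quad\text{whenever $1\le m\le n$ and $ma_m\le\eps n$},\label{gbound}\\
e_k\le\|h_l\|_1+\sum_{i<l}\|AQ^{k-i-1}h_i\|_1+\|Q^k\phi\|_1,\qquad 0\le l\le k<n.\label{key}
\end{gather}
Lemma~2 below bounds how fast a density can move. For real $h\in L^2(\pi)$, it gives
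\begin{align}
\sum_{k=m}^M\|AQ^kh\|_1&\le C\sqrt{L\log(2M/m)}\ \|h\|_*,&&4L\le m\le M,\label{length}\\
\|AQ^mh\|_*&\le C\sqrt L\ \|h\|_*/m,&&m\ge8L.\label{speed}
\end{align}

Put $g=g_n$, so that $\|g\|_*\le8\eps$. From the definition of $g_m$,
\begin{equation}\label{ident}
nAg_m=(I-Q^m)\phi,\qquad \phi-g=A\sum_{m<n}g_m.
\end{equation}
The first identity gives
$$
(Q^{jn}-Q^{(j+1)n})(\phi-g)=Q^{jn}\big(nA-(I-Q^n)\big)g=\sum_{l<n}\sum_{i<l}A^2Q^{jn+i}g.
$$
For $j\ge1$, two applications of \eqref{speed} bound the $L^1$ norm of this by $CL\eps/j^2$. Also $Q^k(\phi-g)\to0$ as $k\to\infty$, by the second identity and \eqref{speed}. Summing over $j\ge J:=\lceil L\rceil$ therefore gives $\|Q^{Jn}\phi\|_1\le C\eps$. Using the first identity again,
\begin{equation}\label{unwrap}
\|Q^k\phi\|_1\ \le\ n\sum_{j<J}\|AQ^{k+jn}g\|_1+C\eps,\qquad k\ge0.
\end{equation}

For (a), let $b=\lceil\eps n+4L\rceil$, so that $b<n$ and $b\le6\eps nL$. Use $e_k\le1$ for $k<b$. For $b\le k<n$, use \eqref{key} with $l=k-b$, and then \eqref{unwrap}. Summing over $k$ gives
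$$
\sum_{k<n}e_k\le b+C\eps n+\sum_{i<n}\sum_{m=b}^n\|AQ^mh_i\|_1+n\sum_{m=b}^{Jn}\|AQ^mg\|_1.
$$
Since $\log(2Jn/b)\le2L$, \eqref{length} and \eqref{hsum} bound the right side by $C\eps nL$. Now (a) follows from \eqref{reduce}.

For (b), let $k_0=\lfloor(n-1)/2\rfloor$ and $l=\lfloor k_0/2\rfloor$, so that $k_0-l\ge l\ge n/5$. The $h_i$ decrease, so \eqref{hsum} gives $\|h_l\|_1\le20\eps$. Hence \eqref{key}, \eqref{speed} and \eqref{hsum} yield
\begin{equation}\label{last}
e_{k_0}\ \le\ C\eps\sqrt L+\|Q^{k_0}\phi\|_1.
\end{equation}
The sequence $\|AQ^mg\|_1$ is non-increasing. So its term with $m=k_0+jn$ is at most the mean of the $l$ terms ending there. For $j<J$, these blocks of indices are disjoint and lie in $[l,Jn]$. By \eqref{unwrap} and \eqref{length},
$$
\|Q^{k_0}\phi\|_1\le5\sum_{m=l}^{Jn}\|AQ^mg\|_1+C\eps\le C\eps\sqrt{L\log(10J)}.
$$
Together with \eqref{last} and \eqref{reduce}, this proves (b).\qed

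\bigskip
It remains to prove the lemmas. The first uses a randomised stopping time, and does not need reversibility.

\paragraph{Lemma 1.} There are $\phi$ and $h_0,\dots,h_{n-1}$ as above satisfying \eqref{hsum}, \eqref{gbound} and \eqref{key}.

\begin{proof}
Let $\bar\sigma=\frac1n\sum_{j<n}\sigma_j$. By the Hahn decomposition, there is a set $G$ with $\bar\sigma\le2\pi$ on $G$ and $\bar\sigma\ge2\pi$ on $G^c$. Then $\bar\sigma(G^c)\le2(\bar\sigma-\pi)(G^c)\le2\eps$.

At each time $j<n$ with $Y_j\in G$, toss an independent coin with heads probability $1/(\eps n)$. Let $\tau$ be the time of the first head, with $\tau=n$ if there is none. Put $r_j=\P(\tau>j)$. For $j<n$,
$$
r_j\le\sigma_j(G^c)+\P(\tau\ge j,\,Y_j\in G)=\sigma_j(G^c)+\eps n\,\P(\tau=j),
$$
so $\sum_{j<n}r_j\le3\eps n$.

For $j<n$, the measure $\P(\tau=j,\,Y_j\in\cdot)$ is at most $\sigma_j(\cdot\cap G)/(\eps n)$. It therefore has a $\pi$-density $f_j$, and $\sum_{j<n}f_j\le2/\eps$. Let $f_n$ be the constant $\P(\tau=n)$, and define
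$$
f=\sum_{j=0}^nf_j,\qquad\phi=f-1,\qquad h_i=\sum_{j=i+1}^nf_j.
$$
Then $f$ is a probability density bounded by $3/\eps$. So $\|h_i\|_1=r_i$ and $\eps\|h_i\|_2\le\sqrt{3\eps r_i}\le r_i+\eps$, which proves \eqref{hsum}.

We now identify densities with measures. The Markov property gives $\sigma_k\ge\sum_{j\le k}Q^{k-j}f_j$ for $k<n$. Hence the measures $\sum_{k<m}\sigma_k$ and $\sum_{l<m}Q^lf$, each of mass $m$, both dominate $\sum_{k<m}\sum_{j\le k}Q^{k-j}f_j$. The latter has mass $m-\sum_{k<m}r_k$, so the two measures differ by at most $3\eps n$ on every set. By \eqref{reduce}, $n\|g_m\|_1\le2(ma_m+3\eps n)$. Since also $|g_m|\le3/\eps$, we obtain \eqref{gbound}.

Finally, let $\tilde f=\sum_{j=0}^nQ^{k-\min(j,l)}f_j$. The probability measures $\tilde f$ and $\sigma_k$ both dominate $\sum_{j\le l}Q^{k-j}f_j$, so they are within distance $r_l=\|h_l\|_1$. By telescoping,
$$
\tilde f-1=\sum_{i<l}AQ^{k-i-1}h_i+Q^k\phi,
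$$
and \eqref{key} follows.
\end{proof}

For the second lemma we compare with continuous time by a contour integral, as in analytic depoissonization \cite{JS}.

\paragraph{Lemma 2.} The bounds \eqref{length} and \eqref{speed} hold.

\begin{proof}
Normalise so that $\|h\|_*=1$. Let $z$ have positive real part and argument $\theta$. Proposition~2 with $p=2/(1+\cos\theta)$ and H\"older's inequality give
\begin{equation}\label{complex}
\|e^{-zA}h\|_1\le\|h\|_p\le\|h\|_1^{\cos\theta}\|h\|_2^{1-\cos\theta}\le e^{L\theta^2/2}.
\end{equation}
(For $\theta=0$ this is just $L^1$ contraction.) Let $W(z)=Ae^{-zA}h$ and $m\ge4L$. Apply Cauchy's formula for the coefficient of $z^m$ to
$$
e^z\big(W(z)-W(m)\big)=Ae^{zQ}h-e^zW(m)
$$
on the circle $z=me^{i\theta}$. With Stirling's formula, this gives
$$
\|AQ^mh-W(m)\|_1\le C\sqrt m\,e^{-m}\int\big\|e^z(W(z)-W(m))\big\|_1\,d\theta,
$$
where $\theta$ runs over the principal arguments.

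For $|\theta|\le1$, the disc of radius $m/(2\sqrt L)$ about $z$ lies in the right half-plane, and its points have argument at most $|\theta|+L^{-1/2}$ in modulus. Since $-W'$ is the second derivative of $e^{-zA}h$, Cauchy's estimate and \eqref{complex} give $\|W'(z)\|_1\le CLm^{-2}e^{L\theta^2}$. Integrating along the arc,
$$
\|W(z)-W(m)\|_1\le CLm^{-1}|\theta|e^{L\theta^2}.
$$
Also $|e^{z-m}|\le e^{-0.45m\theta^2}$. So this range contributes at most $CLm^{-3/2}$.

For $|\theta|>1$ we have ${\rm Re}\,z\le0.55m$. As the spectrum of $Q$ lies in $[0,1]$, the integrand is at most $2e^{0.55m}\|h\|_2\le2e^{0.8m}$. Altogether,
$$
\|AQ^mh-W(m)\|_1\le CLm^{-3/2}.
$$
These errors sum over $m\ge4L$ to at most $C\sqrt L$.

Next, $\|W(t)\|_1$ is non-increasing for real $t$, so $\sum_{k=m}^M\|W(k)\|_1\le\int_{m/2}^M\|W(t)\|_1\,dt$. Each of the positive and negative parts of $h$, if nonzero, has the form $s\psi$. Here $0<s\le1$, and $\psi$ is a probability density with $\log\|\psi\|_2\le L+\log(1/s)$. Since $s^2(L+\log(1/s))\le L$, Lemma~3 below bounds the integral by $4\sqrt{L\log(2M/m)}$. This proves \eqref{length}.

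For \eqref{speed}, apply \eqref{length} to the non-increasing terms with $\lceil m/2\rceil\le k\le m$. This bounds the $L^1$ norm. The spectral theorem gives $\|AQ^mh\|_2\le\|h\|_2/m$.
\end{proof}

Inequality \eqref{tur} in the last lemma is a form of the thermodynamic uncertainty relation for relaxing systems \cite{KS,LGU}; see also \cite{ID} on the Fisher information used here. We include a direct proof. Entropy was used earlier to control the motion of a reversible chain's law in \cite{Sh}.

\paragraph{Lemma 3.} For every probability density $\psi\in L^2(\pi)$ and $0<a<b$,
$$
\int_a^b\|Ae^{-tA}\psi\|_1\,dt\ \le\ 2\sqrt{\log\|\psi\|_2\cdot\log(b/a)}.
$$

\begin{proof}
By approximation in $L^2$, we may assume that $\psi$ is bounded above and away from zero. Then $\psi_t=e^{-tA}\psi$ obeys the same bounds and is smooth in $t$ with values in $L^\infty$. Define
$$
u_t=\dot\psi_t/\psi_t,\qquad H(t)=\int\psi_t\log\psi_t\,d\pi,\qquad F(t)=\int u_t^2\psi_t\,d\pi.
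$$
Write $\nabla w=w(y)-w(x)$ and $\Sigma=\psi_t(x)+\psi_t(y)$, and let $\iint$ denote integration against the symmetric measure $\pi(dx)Q(x,dy)$. We have $F=\int u_t\dot\psi_t\,d\pi$ and $\dot F=\int(2u_t\ddot\psi_t-u_t^2\dot\psi_t)\,d\pi$. Substituting $\dot\psi_t=-A\psi_t$ and $\ddot\psi_t=-A(u_t\psi_t)$ and symmetrising gives
$$
F=-\tfrac12\iint\nabla u_t\nabla\psi_t,\quad
\dot F=-\tfrac12\iint\Sigma\,(\nabla u_t)^2,\quad
\dot H=-\tfrac12\iint\nabla\psi_t\nabla\log\psi_t.
$$
The logarithmic mean is at most the arithmetic mean, so $\iint(\nabla\psi_t)^2/\Sigma\le-\dot H$. By Cauchy-Schwarz, $F^2\le\frac12\dot F\dot H$.

If $F(t)>0$, then $F>0$ on $[0,t]$, and there $\sqrt2\le\sqrt{(1/F)'\,(-\dot H)}$. Integrating over $[t/2,t]$ and using Cauchy-Schwarz again,
\begin{equation}\label{tur}
t^2F(t)\ \le\ 2\big(H(t/2)-H(t)\big).
\end{equation}
This also holds if $F(t)=0$. Since $0\le H(t)\le H(0)\le2\log\|\psi\|_2$, it follows that
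$$
\int_a^btF(t)\,dt\le2\int_{a/2}^aH(t)\,\frac{dt}t\le4\log\|\psi\|_2.
$$
Finally, $\|\dot\psi_t\|_1\le\sqrt{F(t)}=\sqrt{tF(t)}\cdot t^{-1/2}$, and a last use of Cauchy-Schwarz finishes the proof.
\end{proof}

\subsection{Proof of Theorem 2}

Keep the notation above, with $\eps=B/n$. Now \eqref{gbound} holds for every $m\le n$. So \eqref{ident} and \eqref{speed} give
$$
\|Q^{k_0}\phi\|_1\le\|g\|_1+\sum_{m<n}\|AQ^{k_0}g_m\|_1\le C\eps\sqrt L.
$$
The result follows from \eqref{last} and \eqref{reduce}.\qed

\subsection{Proof of Theorem 3}

Let $u\in(0,1/2]$, to be chosen, and take $\rho^2=e^{-u/n}$. For real $t>0$, put $v_t=1-e^{-ut/n}$ and $\gamma_t=N(0,v_tI_q)$. Then $\gamma_tP=\gamma_{t+1}$, and
\begin{equation}\label{vt}
v_t\ge\frac{ut}{2n},\qquad\frac1{2t}\le\frac{\dot v_t}{v_t}\le\frac1t\qquad\text{for }0<t\le n/u.
\end{equation}

The $\pi$-density of $N(0,vI_q)$ is $v^{-q/2}e^{-y}$, where $y=|x|^2(1-v)/(2v)$. Its derivative in $v$ is at most $v^{-q/2-1}ye^{-y}/(1-v)$. Since $ye^{-y}\le1$ and $\dot v_t=(u/n)(1-v_t)$, we obtain the inequality of measures
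\begin{equation}\label{pos}
\gamma_{t+1}-\gamma_t\ \le\ (u/n)\,v_t^{-q/2-1}\,\pi.
\end{equation}

Let $D_s=\{x:|x|^2\le qv_s\}$. The chi-squared density gives
\begin{equation}\label{flux}
-\frac d{dt}\gamma_t(D_s)=\kappa_q\,\frac{\dot v_t}{v_t}\,\exp\Big(-\frac q2(e^z-1-z)\Big),\qquad z=\log\frac{v_s}{v_t},
\end{equation}
where $\kappa_q=(q/2)^{q/2}e^{-q/2}/\Gamma(q/2)\ge c\sqrt q$. Suppose that $2\sqrt q\le s\le t\le s+2\le n/u$. Then $-q^{-1/2}\le z\le0$ by \eqref{vt}, so the exponential factor in \eqref{flux} is at least $e^{-1/4}>3/4$.

\medskip\noindent{\bf Part (a).} Take $q=2$, $u=1/2$, $b=4n\sqrt\eps$, and
$$
\nu=\pi+\eps n(\gamma_b-\gamma_{b+1}).
$$
Since $v_b\ge\sqrt\eps$, \eqref{pos} shows that $\nu$ is a probability measure. We have $\sum_{k=1}^m(\mu_k-\pi)=\eps n(\gamma_{b+1}-\gamma_{b+m+1})$, so $a_m\le\eps n/m$. For $1\le k\le n$, \eqref{flux} and \eqref{vt} give
$$
\bar d_k\ge\frac{\eps n}2(\gamma_{b+k}-\gamma_{b+k+2})(D_{b+k})\ge\frac{c\,\eps n}{b+k+2}.
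$$
Hence $\frac1n\sum_{k=1}^n\bar d_k\ge c\,\eps\log(n/(b+3))\ge c\,\eps L$.

\medskip\noindent{\bf Parts (b) and (c).} For (b), take $q=\lfloor L/\log L\rfloor$ and $J=\lfloor q^{1/4}\rfloor$. For (c), take $q=\lfloor L/2\rfloor$ and $J=1$. In both cases let $u=1/(J+2)$ and
$$
\nu=\pi+\eps n\sum_{j=1}^J(\gamma_{jn}-\gamma_{jn+1}).
$$
For large $L$ we have $(2J+4)^{q/2+1}\le1/\eps$. Since $v_n\ge u/2$, \eqref{pos} shows that $\nu$ is a probability measure. By telescoping twice,
$$
\frac1n\sum_{k=1}^n\mu_k-\pi=\eps\,(\gamma_{n+1}-\gamma_{(J+1)n+1}),
$$
so $a_n\le\eps$. When $J=1$, we get $a_m\le\eps n/m$ for all $m$ as in (a).

Let $S$ be the union of the disjoint shells $D_{in}\setminus D_{in-n/2}$ for $2\le i\le J+1$. Fix $2\le j\le J+1$ and $t\in[jn,jn+2]$, and apply \eqref{flux} to each boundary of $S$. Outer boundaries contribute positively, and the one with $s=jn$ has exponential factor at least $3/4$. Each inner boundary has $|s-t|\ge n/4$, so $|z|\ge u/8$ by \eqref{vt}, and its exponential factor is at most $e^{-qu^2/384}$. For large $L$ we have $Je^{-qu^2/384}\le1/4$. Therefore
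$$
-\frac d{dt}\gamma_t(S)\ \ge\ \frac{\kappa_q}{4t}\ \ge\ \frac{\kappa_q}{4(j+1)n}.
$$
It follows that
$$
\bar d_n\ge\frac{\eps n}2\sum_{j=2}^{J+1}(\gamma_{jn}-\gamma_{jn+2})(S)\ge\frac{\eps\kappa_q}4\sum_{j=2}^{J+1}\frac1{j+1}\ge c\,\eps\sqrt q\,\log(J+1).
$$
This is of order $\eps\sqrt{L\log L}$ in (b), and of order $\eps\sqrt L$ in (c).

\medskip\noindent{\bf The shift coupling.} In (a) and (c) we have $\nu+\eta P=\pi+\eta$, where $\eta$ is $\eps n\gamma_b$ or $\eps n\gamma_n$ respectively. We use a local stopping rule as in \cite{LW}: on each visit to a state $x$, stop with probability $\frac{d\pi}{d(\pi+\eta)}(x)$. Call the stopping time $T$, and let $\lambda_k=\sum_{j\le k}\P(T\ge j,\,X_j\in\cdot)$.

We have $\lambda_0=\nu\le\pi+\eta$. If $\lambda_k\le\pi+\eta$, then the part of $\lambda_k$ which does not stop is at most $\eta$, so $\lambda_{k+1}\le\nu+\eta P=\pi+\eta$. Letting $k\to\infty$ shows that $\E[T]\le\eta(\mathbb R^q)=\eps n$. It also shows that the law of $X_T$ is at most $\pi$, hence equal to $\pi$. Now take $X'_k=X_{T+k}$.\qed

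\subsection{Proof of Theorem 4}

Take $Y_j=X_{j+1}$, so that $Q=P_N\cdots P_1$. Lemma~1 still applies, and we need only a substitute for \eqref{speed}. We first locate the numerical range of $Q$, following an idea used for products of projections in \cite{DD,SN}.

Let $w_0$ be a unit vector in complex $L^2(\pi)$. Put $w_i=P_iw_{i-1}$, $z=\langle w_N,w_0\rangle$, and $\delta_i=\|w_{i-1}\|_2^2-\|w_i\|_2^2$. Positivity of $P_i$ gives
$$
\|w_{i-1}-w_i\|_2^2\le\langle w_{i-1}-w_i,w_{i-1}\rangle\le\delta_i.
$$
Now $1-z=\sum_{i=1}^N\langle w_{i-1}-w_i,w_0\rangle$, and $w_0=w_{i-1}+\sum_{j=1}^{i-1}(w_{j-1}-w_j)$. Hence
$$
|1-z|\le\sum_{1\le j\le i\le N}\sqrt{\delta_i\delta_j}\le N\sum_{i=1}^N\delta_i\le N(1-|z|^2)\le2N(1-|z|).
$$
By Proposition~3, for $j,m\ge1$,
\begin{equation}\label{ritt}
\|A^jQ^m\|_{L^2\to L^2}\le3\Big(\frac{2Nj}{em}\Big)^j.
\end{equation}

Let $K=NL^2$. We claim that for real $h$,
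\begin{equation}\label{scanspeed}
\|AQ^mh\|_*\le CK\|h\|_*/m,\qquad m\ge1.
\end{equation}
The $L^2$ part is \eqref{ritt} with $j=1$. For the $L^1$ part, let $\|h\|_*=1$ and $r=\lfloor m/(2eN)\rfloor$. The claim is trivial if $r=0$. Otherwise, fix a real function $\xi$ with $|\xi|\le1$, and consider the polynomial
$$
R(y)=\int\xi\,(I-yA)^rQ^mh\,d\pi.
$$
For $y\in[0,1]$, the operator $I-yA$ contracts $L^1$, so $|R(y)|\le1$. By \eqref{ritt} and $\binom rj\le(er/j)^j$, the coefficient of $y^j$ has modulus at most $3e^{L-j}$. So the truncation of $R$ at degree $D=\lceil L\rceil$ is bounded by $3$ on $[0,1]$. Markov's inequality for polynomials then gives $|R'(0)|\le6D^2$. Since $R'(0)=-r\int\xi\,AQ^mh\,d\pi$, this proves \eqref{scanspeed}.

Now use \eqref{scanspeed} in place of \eqref{speed}. Inequality \eqref{last} becomes $d_n\le e_{k_0}\le CK\eps+\|Q^{k_0}\phi\|_1$, and the proof of Theorem~2 gives the second assertion. For the first, the derivation of \eqref{unwrap} goes through with $J=\lceil K^2\rceil$. Thus
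$$
\|Q^{k_0}\phi\|_1\le C\eps+CK\eps\sum_{j<J}\frac n{k_0+jn}\le CK\eps\log(NL).
$$
\qed

\end{document}
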